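\documentclass[12pt,leqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{thmm}{Theorem}
\newtheorem{lemm}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\1}{\mathbb I}
\newcommand{\ee}{\mathbf e}
\newcommand{\Bb}{\beta_{\rm b}}
\newcommand{\Bs}{\beta_{\rm s}}
\newcommand{\gb}{g_{\rm b}}
\newcommand{\gs}{g_{\rm s}}
\newcommand{\Gb}{\Gamma^{\rm b}}
\newcommand{\Gs}{\Gamma^{\rm s}}

\begin{document}

\title{Optimal Strategies for Round-Trip Pairs Trading Under Exponential L\'evy Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper studies round-trip trading of two stocks whose log-prices form a L\'evy process. Commissions are proportional and positive, and the discount rate exceeds both return rates. Crawford Das, Tie and Zhang proved that threshold rules are optimal for one round trip under geometric Brownian motions. We prove the same with no further assumption on the jumps, and we express the thresholds and values through the Wiener--Hopf factors. When short positions are allowed, we reduce $N$ round trips to two alternating sequences of $N$ trades. Threshold rules are then optimal for $N\le2$ with arbitrary jumps, and for every $N$ under a monotonicity condition on the jump density. Some condition is needed: we construct a compound Poisson model in which the buying region for two long round trips is disconnected.
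\end{abstract}

\maketitle

\section{Introduction}

The subject of this paper is the timing of a pairs trade when stock prices can jump. A pairs trader buys one stock and shorts another once the first has become relatively cheap, and unwinds both positions later \cite{Gatev}. The two transactions make up a round trip. For geometric Brownian prices and proportional commissions, Tie, Zhang and Zhang \cite{TZZ} solved the problem with unlimited round trips. Crawford Das, Tie and Zhang \cite{CTZ} solved it for a single round trip, first for a long trip and then for a trip in either direction. Their optimal rules trade when the price ratio crosses fixed thresholds. Song \cite{Song} studies one round trip with regime switching. For mean-reverting spreads, long, flat and short positions are treated in \cite{NP,HJ}, and the closing of a position in the presence of jumps in \cite{LLW}.

With L\'evy log-prices, the last trade is the exercise of a perpetual option, which Mordecki \cite{Mor} solved in full generality. The preceding trade is harder, because its reward contains that option. A threshold rule is known to be optimal when the reward is increasing and log-concave \cite{LY}, or is the mean of a suitably monotone function of the supremum \cite{Sur,CST,LZ}. Our entry reward can have upward kinks, so it need not be log-concave, and the monotonicity required by the second criterion is exactly what has to be proved. The closest work with jumps is that of Boyarchenko and Levendorski\u{\i} \cite{BL}, who give sufficient conditions for non-monotone payoff streams and apply them to entry with an option to exit.

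We assume throughout that the commission rate is positive and that the discount rate exceeds both return rates. Theorem~\ref{t1} solves the long round trip for every such L\'evy model. Its main ingredient is an inequality valid for all killed random walks with an exponential moment (Lemma~\ref{walk}). Theorem~\ref{t2} decomposes the problem of $N$ round trips in either direction, and gives threshold rules for $N\le2$ with arbitrary jumps. The two verification theorems of \cite{CTZ} are the Brownian cases of Theorem~\ref{t1} and of Theorem~\ref{t2} with $N=1$. Theorem~\ref{t3} gives threshold rules for every $N$ when the jump density satisfies a monotonicity condition, in particular when there are no jumps. Theorem~\ref{t4} shows that, for arbitrary jumps, threshold rules can fail for two long round trips and for four round trips in either direction. We leave open the case of three round trips in either direction with arbitrary jumps.

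\section{Problem Formulation}

The stocks $\mathbf S^1$ and $\mathbf S^2$ have prices $X^i_t=x_ie^{\xi^i_t}$, where $(\xi^1,\xi^2)$ is a L\'evy process under $\mathbf P$, realized on the canonical space with its right-continuous filtration. Let $\rho$ be the discount rate and $K$ the commission rate. Our standing assumption is
\begin{equation}\label{A}
\mathbf E e^{\xi^i_t}=e^{\mu_it}\ \text{ with }\ \mu_i<\rho\quad(i=1,2),\qquad 0<K<1 .
\end{equation}
Put $\Bb=1+K$ and $\Bs=1-K$. The pairs position $\mathbf Z$ is long one share of $\mathbf S^1$ and short one share of $\mathbf S^2$. With $Y=X^2/X^1$, buying $\mathbf Z$ pays $X^1\gb(Y)$ and selling it pays $X^1\gs(Y)$, where
\[
\gb(y)=\Bs y-\Bb,\qquad \gs(y)=\Bs-\Bb y .
\]

Let $\PP$ have density $e^{\xi^1_t-\mu_1t}$ with respect to $\mathbf P$ up to each time $t$, and let $r=\rho-\mu_1$. Then $Y_t=ye^{L_t}$, where $y=x_2/x_1$ and $L=\xi^2-\xi^1$ is a L\'evy process under $\PP$. Denote its L\'evy measure by $\nu$. For stopping times $\tau$ and $g=\gb,\gs$,
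\[
\mathbf E\big[e^{-\rho\tau}X^1_\tau g(Y_\tau)\big]=x_1\E\big[e^{-r\tau}g(Y_\tau)\big],
\qquad \E\big[e^{-rt}Y_t\big]=ye^{-(\rho-\mu_2)t}.
\]
Stopping times may be infinite, and discounted quantities are zero at time $\infty$. From now on we work under $\PP$ and measure values in units of $x_1$.

Let $A_n$ be the value of $n$ alternating trades beginning with a purchase:
\[
A_n(y)=\sup_{\tau_1\le\dots\le\tau_n}\E\Big[\sum_{j\text{ odd}}e^{-r\tau_j}\gb(Y_{\tau_j})+\sum_{j\text{ even}}e^{-r\tau_j}\gs(Y_{\tau_j})\Big].
\]
Define $B_n$ in the same way, beginning with a sale, and set $A_0=B_0=0$. Thus $A_{2N}$ is the value of $N$ long round trips. In the first problem of \cite{CTZ}, the flat and long values are $x_1A_2$ and $x_1B_1$. The buying and selling regions are
\[
\Gb_n=\{A_n=B_{n-1}+\gb\},\qquad \Gs_n=\{B_n=A_{n-1}+\gs\}.
\]
Interchanging the stocks preserves (\ref{A}), exchanges purchases with sales, and replaces $y$ by $1/y$. We refer to this as \emph{symmetry}.

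\section{Properties of the Value Functions}

Let $\ee$ be an independent exponential time of rate $r$, and set
\[
M=\sup_{t\le\ee}L_t,\qquad I=-\inf_{t\le\ee}L_t .
\]
The Wiener--Hopf factorization \cite{Kyp} says that $L_\ee+I$ is independent of $I$ and has the law of $M$. The same holds for a random walk at an independent geometric time. Since $\E e^{L_\ee}=r/(\rho-\mu_2)$, it follows that $\E e^M<\infty$. By right-continuity of $L$, both $\PP(M<\epsilon)$ and $\PP(I<\epsilon)$ are positive for all $\epsilon>0$.

\begin{lemm}\label{dp}
The functions $A_n,B_n$ are convex, are nondecreasing in $n$, and lie between $0$ and $n(1+y)$. For $n\ge1$,
\[
A_n(y)=\sup_\tau\E\big[e^{-r\tau}(B_{n-1}+\gb)(Y_\tau)\big].
\]
The process $e^{-rt}A_n(Y_t)$ is a supermartingale with integrable supremum, and it is a martingale until $Y$ enters $\Gb_n$. The successive entry times into $\Gb_n,\Gs_{n-1},\Gb_{n-2},\dots$ attain $A_n$. The symmetric statements hold for $B_n$.
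\end{lemm}

\begin{proof}
We have $\E\sup_{t\le1}e^{L_t}\le e^r\E e^M$, so $\E\sup_{k\le t\le k+1}e^{-rt}Y_t=O(e^{-(\rho-\mu_2)k})$. Hence $e^{-rt}(1+Y_t)$ has an integrable supremum and tends to $0$. The bounds follow because this process is a supermartingale and trades may be omitted. The latter fact also gives monotonicity in $n$. Convexity holds because the reward of fixed stopping times is affine in $y$.

Now consider a convex reward $G$ with $|G|\le c(1+y)$. Its optimal stopping value $V$ is convex, hence continuous. By the general theory \cite[Section 2]{PS}, $e^{-rt}V(Y_t)$ is a supermartingale and is a martingale until the first entry into $\{V=G\}$, which is optimal. Apply this inductively, conditioning at the time of the first trade.
\end{proof}

Mordecki's formulas \cite{Mor} for the perpetual put and call read
\begin{equation}\label{one}
\begin{aligned}
B_1(y)&=\Bs\,\E\big(1-ye^{-I}/s_1\big)^+, & s_1&=(\Bs/\Bb)\,\E e^{-I},\\
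A_1(y)&=\Bb\,\E\big(ye^{M}/b_1-1\big)^+, & b_1&=(\Bb/\Bs)\,\E e^{M}.
\end{aligned}
\end{equation}
Dropping the positive parts gives $\gs$ and $\gb$. Therefore $\Gs_1=(0,s_1]$ and $\Gb_1=[b_1,\infty)$.

\section{The Threshold Equation}

In this section we find the buying threshold for one long round trip. By (\ref{one}), the entry reward $G=B_1+\gb$ is
\begin{equation}\label{G}
G(y)=\Bs\,\phi\big(\log(y/s_1)\big)-2K(1+y),\qquad \phi(u)=\E\big(e^{u-I}-1\big)^+ .
\end{equation}
We first study $\phi$ in discrete time, comparing immediate stopping with stopping at the next ladder epoch. This kind of comparison is classical; see \cite{WLK}. In the next lemma, $M$, $I$ and $\phi$ refer to the random walk.

\begin{lemm}\label{walk}
Let $S$ be a random walk with $S_0=0$, and let $\zeta$ be independent with $\PP(\zeta\ge k)=\alpha^k$, where $0<\alpha<1$. Put $M=\max_{k\le\zeta}S_k$ and $I=-\min_{k\le\zeta}S_k$, and assume $\E e^M<\infty$. Define
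\[
\lambda=\inf\{k\ge1:S_k\ge0\},\qquad QF(u)=\E\big[\alpha^\lambda F(u+S_\lambda)\big].
\]
Then $e^{-u}(\phi-Q\phi)^+(u)$ is nondecreasing in $u\in\mathbb R$.
\end{lemm}

\begin{proof}
There are three steps. Let $m=\E M$ and $\sigma_u=\inf\{k\ge0:S_k\le-u\}$, and put
\[
T(u)=\PP(I<u)=1-\E\alpha^{\sigma_u},\qquad \phi_0(u)=\E(u-I)^+ .
\]
Then $\phi'=\phi+T$ and $\phi_0'=T$ almost everywhere.

\medskip\noindent\textbf{Step 1: Reduction to $\phi_0$.}
By the strong Markov property, $1-T(u+v)\ge(1-T(u))(1-T(v))$ for $u,v>0$. So $T$ is subadditive. Integrating $T(u)\le T(v)+T(u-v)$ over $0<v<u$ gives
\begin{equation}\label{sub}
uT(u)\le2\phi_0(u).
\end{equation}
Since $\PP(I=0)>0$, both $\phi$ and $\phi_0$ are positive on $(0,\infty)$. Since $\phi$ is convex and $\phi(0)=0$, we have $(\phi-\phi_0)(u)=\int_0^u\phi\le u\phi(u)/2$. By (\ref{sub}),
\[
\phi'\phi_0-\phi\phi_0'=\phi\phi_0-T(\phi-\phi_0)\ge0 .
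\]
Thus $\phi/\phi_0$ is nondecreasing on $(0,\infty)$. As $S_\lambda\ge0$, the inequality $\phi(u)>Q\phi(u)$ forces $u>0$ and $\phi_0(u)>Q\phi_0(u)$. Moreover, $e^{-u}(\phi-Q\phi)$ is locally absolutely continuous with derivative $e^{-u}(T-QT)$. It therefore suffices to prove, for $u>0$, that
\begin{equation}\label{goal}
\phi_0(u)>Q\phi_0(u)\quad\Longrightarrow\quad T(u)\ge QT(u).
\end{equation}

Fix such a $u$. Write $\sigma=\sigma_u$, $\vartheta=\sigma\wedge\lambda\ge1$, and
\[
a=1-\E\alpha^\vartheta,\qquad c=\E\big[\alpha^\lambda T(u+S_\lambda);\,\sigma<\lambda\big].
\]
Splitting $T(u)=(1-\alpha)\E\sum_{k<\sigma}\alpha^k$ at $\lambda$ gives $T(u)=a+\E[\alpha^\lambda T(u+S_\lambda);\lambda<\sigma]$. Hence $(T-QT)(u)=a-c$, and we must show $c\le a$.

\medskip\noindent\textbf{Step 2: The case $u\le2m$.}
For every $w>0$, the Wiener--Hopf factorization gives
\[
\phi_0(w)=\E[w+S_\zeta-m;\,I<w]=(1-\alpha)\,\E\sum_{k<\sigma_w}\alpha^k(w+S_k-m).
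\]
Split this sum at $\lambda$ too. Using $S_k\le0$ for $k<\lambda$, and then (\ref{sub}), we obtain
\begin{align*}
(\phi_0-Q\phi_0)(u)&=(1-\alpha)\E\sum_{k<\vartheta}\alpha^k(u+S_k-m)-\E\big[\alpha^\lambda\phi_0(u+S_\lambda);\,\sigma<\lambda\big]\\
&\le(u-m)a-\frac u2\,c\ \le\ \frac u2\,(a-c).
\end{align*}
This proves (\ref{goal}) in this case.

\medskip\noindent\textbf{Step 3: The case $u>2m$.}
Put $\kappa=1-\E\alpha^\lambda>0$ and
\begin{align*}
q&=\E[\alpha^\sigma;\sigma<\lambda], & m_1&=\E[\alpha^\lambda S_\lambda;\lambda<\sigma],\\
p&=\E[\alpha^\lambda;\sigma<\lambda], & m_2&=\E[\alpha^\lambda S_\lambda;\sigma<\lambda].
\end{align*}
Then $\E[\alpha^\lambda;\lambda<\sigma]=1-a-q$, so $\kappa=a+q-p$. Restarting the walk at $\lambda$ gives $m=m_1+m_2+(1-\kappa)m$, that is, $m\kappa=m_1+m_2$.

Restarting at the first passage into $[u,\infty)$ gives $m\ge(u+m)\PP(M\ge u)$. After $\sigma$ the walk must rise by at least $u$ to reach $[0,\infty)$, so $p\le q\,\PP(M\ge u)\le qm/(u+m)$. Hence $up\le m(q-p)\le m\kappa$, and
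\begin{equation}\label{d}
d:=u(a+q)-m_1=(u-m)\kappa+up+m_2>2up+m_2\ge0 .
\end{equation}

Let $W(w)=(w+u)^+$. Since $S_\sigma\le-u$, for $w>0$ we have
\begin{align*}
\E\big[\alpha^\vartheta W(w+S_\vartheta)\big]&\le(1-a-q)(w+u)+m_1+qw\le W(w)-d,\\
T(w)&\le a+\E\big[\alpha^\vartheta T(w+S_\vartheta)\big].
\end{align*}
The second line follows by separating $\{\zeta<\vartheta\}$ from its complement. So $U=T-(a/d)W$ satisfies $U(w)\le\alpha\sup U^+$ for $w>0$. Also $U\le0$ on $(-\infty,0]$ and $U\le1$ everywhere. Thus $U\le0$, and by (\ref{d}),
\[
c\le\frac ad\,\E\big[\alpha^\lambda(2u+S_\lambda);\,\sigma<\lambda\big]=\frac ad\,(2up+m_2)\le a.\qedhere
\]
\end{proof}

We return to the L\'evy process. Primes now denote right derivatives.

\begin{lemm}\label{shape}
There is a unique measure $\omega$ on $[0,\infty)$ such that
\begin{equation}\label{om}
\int e^{\theta v}\omega(dv)=\frac1\theta\Big(1-\frac1{\E e^{\theta M}}\Big),\qquad\theta\le1,\ \theta\ne0 .
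\end{equation}
The function
\begin{equation}\label{h}
h(y)=G(y)-\int ye^vG'(ye^v)\,\omega(dv)
\end{equation}
satisfies $\E h(ye^M)=G(y)$. There is a number $b_2\in(s_1,b_1]$ such that $h<0$ on $(0,b_2)$, while $h$ is nonnegative and strictly increasing on $[b_2,\infty)$.
\end{lemm}

\begin{proof}
Apply Lemma~\ref{walk} to $S_k=L_{k2^{-l}}$ and $\zeta=\lfloor2^l\ee\rfloor$, and mark its objects with the index $l$. Then $M_l\uparrow M$ and $I_l\uparrow I$ almost surely. Set $\omega_l(dv)=\kappa_l^{-1}\E[\alpha^\lambda;S_\lambda>v]\,dv$ on $[0,\infty)$. By Fubini's theorem,
\begin{equation}\label{disc}
\kappa_l^{-1}(\phi_l-Q_l\phi_l)(u)=\phi_l(u)-\int\phi_l'(u+v)\,\omega_l(dv).
\end{equation}
Restarting at $\lambda$ gives $\E e^{\theta M_l}=\kappa_l+\E[\alpha^\lambda e^{\theta S_\lambda}]\,\E e^{\theta M_l}$, which is (\ref{om}) for $\omega_l$ and $M_l$. The right side of that identity converges for each $\theta$, including $\theta=1$. By the continuity theorem for Laplace transforms, the finite measures $e^v\omega_l(dv)$ converge weakly to $e^v\omega(dv)$, where $\omega$ is the unique solution of (\ref{om}).

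The functions $e^{-u}\phi_l'(u)=\E[e^{-I_l};I_l\le u]$ are nondecreasing and bounded by $1$. They converge to $e^{-u}\phi'(u)$ along every sequence $u_l\to u$, provided $u$ is not an atom of $I$. So, outside the countable set of differences of an atom of $I$ and an atom of $\omega$, (\ref{disc}) converges to
\[
h_0(u)=\phi(u)-\int\phi'(u+v)\,\omega(dv).
\]
This function is right-continuous. Lemma~\ref{walk} therefore shows that $e^{-u}h_0^+(u)$ is nondecreasing on all of $\mathbb R$. By (\ref{G}) and (\ref{om}),
\[
\frac{h(y)}y=\frac{\Bs\,h_0(\log(y/s_1))}y-\frac{2K}y-\frac{2K}{\E e^M}.
\]
If $h(y_0)\ge0$, the first term is positive at $y_0$, and hence nondecreasing from $y_0$ on. Then $h(y)/y$ is strictly increasing on $[y_0,\infty)$. Next, $h<0$ on $(0,s_1]$, because $h_0\le0$ on $(-\infty,0]$. Since $B_1\ge0\ge B_1'$, we also have $h(y)\ge\Bs y/\E e^M-\Bb$, so $h(b_1)\ge0$. By right-continuity, $b_2=\inf\{y:h(y)\ge0\}$ has the stated properties.

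Finally, (\ref{om}) shows that the convolution of $\omega$ with the law of $M$ is $\PP(M>v)\,dv$. As $G'$ is bounded,
\[
\E h(ye^M)=\E G(ye^M)-\int_0^\infty ye^vG'(ye^v)\,\PP(M>v)\,dv=G(y).\qedhere
\]
\end{proof}

\section{Verification Theorem}

\begin{thmm}\label{t1}
Assume only (\ref{A}). Let $s_1$ be given by (\ref{one}), and let $b_2$ be the unique point at which the function (\ref{h}) changes sign. Then
\[
A_2(y)=\E h^+(ye^M),\qquad \Gb_2=[b_2,\infty).
\]
For one long round trip it is optimal to buy and then sell $\mathbf Z$ at
\[
\tau_1^*=\inf\{t\ge0:X^2_t\ge b_2X^1_t\},\qquad\tau_2^*=\inf\{t\ge\tau_1^*:X^2_t\le s_1X^1_t\}.
\]
Likewise $\Gs_2=(0,s_2]$, where $1/s_2$ is the number $b_2$ of the interchanged stocks.
\end{thmm}

\begin{proof}
Given Lemma~\ref{shape}, we can use the averaging argument of \cite{Sur,CST}. For any stopping time $\tau$, the strong Markov property and the lack of memory of $\ee$ give
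\[
\E\big[e^{-r\tau}G(Y_\tau)\big]=\E\Big[h\Big(\sup_{\tau\le t\le\ee}Y_t\Big);\,\tau<\ee\Big]\le\E h^+(ye^M),
\]
since $h^+$ is nondecreasing. By quasi-left-continuity, $\{\tau_1^*<\ee\}=\{ye^M\ge b_2\}$ almost surely. On this event the supremum over $[\tau_1^*,\ee]$ is $ye^M$. So equality holds for $\tau_1^*$, and Lemma~\ref{dp} gives the formula for $A_2$. It follows that $A_2(y)-G(y)=\E h^-(ye^M)$. This vanishes for $y\ge b_2$. It is positive for $y<b_2$, because $\PP(M<\epsilon)>0$ for all $\epsilon>0$. The remaining claims follow from Lemma~\ref{dp} and symmetry.
\end{proof}

\section{A Second Formulation: Several Round Trips in Either Direction}

We now allow the net position to be $-1$, $0$ or $1$, and we allow $N\ge1$ round trips. The $j$th trip has a purchase at a stopping time $\tau_j$ and a sale at a stopping time $\sigma_j$, in either order, subject to
\begin{equation}\label{adm}
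\tau_j\vee\sigma_j\le\tau_{j+1}\wedge\sigma_{j+1}.
\end{equation}
The value of a flat position is
\[
w^N_0(y)=\sup\E\sum_{j=1}^N\big[e^{-r\tau_j}\gb(Y_{\tau_j})+e^{-r\sigma_j}\gs(Y_{\sigma_j})\big].
\]
A position that is already open counts as the first trip. Thus the long value $w_1^N$ is obtained by setting $\tau_1=0$ and omitting its payment. The short value $w_{-1}^N$ is obtained by doing the same with $\sigma_1$. The second problem of \cite{CTZ} is the case $N=1$.

Put $H_n=A_n-B_{n-1}-\gb$, so that $\Gb_n=\{H_n=0\}$.

\begin{lemm}\label{nest}
We have
\begin{equation}\label{up}
w^N_0\le A_N+B_N,\qquad w^N_1\le B_N+B_{N-1},\qquad w^N_{-1}\le A_N+A_{N-1}.
\end{equation}
For $n\ge2$, $0\le H_n\le H_{n-1}\le\Bb$, $\Gb_{n-1}\subset\Gb_n$ and $\Gs_{n-1}\subset\Gs_n$. For $n\ge1$, $\Gb_n\cap\Gs_n=\emptyset$.
\end{lemm}

\begin{proof}
By (\ref{adm}), the trades split into two nondecreasing alternating sequences,
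\begin{equation}\label{chains}
(\tau_1,\sigma_2,\tau_3,\dots)\qquad\text{and}\qquad(\sigma_1,\tau_2,\sigma_3,\dots).
\end{equation}
This proves (\ref{up}).

Next take any sequence admissible for $A_n$ and any sequence admissible for $B_{n-2}$, and merge them chronologically. There are $n-1$ purchases and $n-1$ sales, and the net position stays in $\{-1,0,1\}$. So the times of the $j$th purchase and the $j$th sale, which are stopping times, satisfy (\ref{adm}). Hence
\[
A_n+B_{n-2}\le w_0^{n-1}\le A_{n-1}+B_{n-1},
\]
that is, $H_n\le H_{n-1}$. Also $H_1\le\Bb$, since $A_1(y)\le\Bs y$. The inclusions follow, the second by symmetry. At a point of $\Gb_n\cap\Gs_n$ we would have $A_n+B_n=A_{n-1}+B_{n-1}-2K(1+y)$, contradicting monotonicity in $n$.
\end{proof}

We also need one of the HJB inequalities, in a form that assumes no smoothness. Let
\[
f(y)=(\rho-\mu_2)\Bs y-r\Bb,\qquad \Xi_t=e^{-rt}H_n(Y_t)-\int_0^te^{-rs}f(Y_s)\,ds ,
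\]
where $n\ge2$. The process $e^{-rt}\gb(Y_t)+\int_0^te^{-rs}f(Y_s)\,ds$ is a uniformly integrable martingale. By Lemma~\ref{dp}, $\Xi$ is therefore a supermartingale until $Y$ enters $\Gs_{n-1}$, and a martingale until $Y$ enters $\Gs_{n-1}\cup\Gb_n$.

\begin{lemm}\label{nec}
If $n\ge2$ and $y\in\Gb_n$, then $\int H_n(ye^z)\,\nu(dz)\le f(y)$.
\end{lemm}

\begin{proof}
By Lemma~\ref{nest}, $y$ lies outside the closed set $\Gs_{n-1}$. Fix $\delta>0$, and let $\tau>0$ be the exit time of $L$ from $(-\epsilon,\epsilon)$, where $\epsilon<\delta/2$ is small. A jump of size greater than $\delta$ causes an exit. Since $H_n\ge0$, the compensation formula gives
\[
0=\Xi_0\ge\E\Xi_\tau\ge\E\int_0^\tau e^{-rt}\Big[\int_{|z|>\delta}H_n(Y_te^z)\,\nu(dz)-f(Y_t)\Big]dt .
\]
The bracket is a continuous function of $Y_t$, because $H_n$ is bounded and continuous. As $\epsilon$ is arbitrarily small, the bracket is nonpositive at $y$. Now let $\delta\downarrow0$.
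\end{proof}

\section{Verification Theorems for Several Round Trips}

\begin{thmm}\label{t2}
Assume only (\ref{A}). For every $N\ge1$,
\[
w^N_0=A_N+B_N,\qquad w^N_1=B_N+B_{N-1},\qquad w^N_{-1}=A_N+A_{N-1}.
\]
The following rule is optimal. When $n$ trips remain, including any open one, buy on $\Gb_n$ if flat or short, and sell on $\Gs_n$ if flat or long. For $N\le2$ this is a threshold rule, with $\Gb_n=[b_n,\infty)$ and $\Gs_n=(0,s_n]$ as in (\ref{one}) and Theorem~\ref{t1}.
\end{thmm}

\begin{proof}
Let $n=N-j+1$. Under this rule, $\tau_j$ and $\sigma_j$ are the first entry times into $\Gb_n$ and $\Gs_n$ from the end of the previous trip, or from time $0$ if $j=1$. A trade already made keeps the time $0$.

We claim that $\sigma_{j+1}$ is the first entry time into $\Gs_{n-1}$ from $\tau_j$ on. If $\tau_j\ge\sigma_j$, this is its definition. If $\tau_j<\sigma_j$, then during $[\tau_j,\sigma_j)$ the process avoids $\Gs_n$, which contains $\Gs_{n-1}$, and the claim again follows. In the same way, $\tau_{j+1}$ is the first entry time into $\Gb_{n-1}$ from $\sigma_j$ on. By Lemma~\ref{dp}, both sequences (\ref{chains}) are optimal, after deleting any trade already made. Hence the bounds (\ref{up}) are attained.
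\end{proof}

To obtain thresholds for all $N$, we impose the following condition:
\begin{equation}\label{MD}
\begin{gathered}
\nu(dz)=\pi(z)\,dz,\quad\text{where $\pi$ is nonincreasing on $(0,\infty)$}\\
\text{and $e^z\pi(z)$ is nondecreasing on $(-\infty,0)$.}
\end{gathered}
\end{equation}
It holds when $\nu=0$, and when $\nu$ is of double exponential, variance gamma or CGMY type. Monotone jump densities are a familiar means of controlling the nonlocal term in a variational inequality; compare \cite{BL}.

\begin{thmm}\label{t3}
Assume (\ref{A}) and (\ref{MD}). Then $\Gb_n=[b_n,\infty)$ and $\Gs_n=(0,s_n]$ for every $n\ge1$, with
\[
s_1\le s_2\le\dots\le s_n<b_n\le\dots\le b_2\le b_1 .
\]
Threshold rules are therefore optimal for any finite number of round trips, with or without short positions.
\end{thmm}

\begin{proof}
Interchanging the stocks replaces $\pi(z)$ by $e^{-z}\pi(-z)$, which preserves (\ref{MD}). By induction and symmetry, it suffices to treat $\Gb_n$ for $n\ge2$, assuming $\Gs_{n-1}=(0,s_{n-1}]$. Take any $b\in\Gb_n$. Then $b>s_{n-1}$ by Lemma~\ref{nest}. For $y\ge b$ put $\Phi(y)=\int_{\{ye^z<b\}}H_n(ye^z)\,\nu(dz)$. The ratio
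\[
\frac{\Phi(y)}y=\int_{-\infty}^{\log b}e^{-w}H_n(e^w)\;e^{w-\log y}\,\pi(w-\log y)\,dw
\]
is nonincreasing, while $f(y)/y$ is increasing. Lemma~\ref{nec} gives $\Phi(b)\le f(b)$, so $\Phi\le f$ on $[b,\infty)$.

Start from $y>b$, and let $\tau$ be the first entry time into $(0,b]\cup\Gb_n$. Then $H_n(Y_\tau)=0$ unless $Y$ jumps below $b$ at time $\tau$. The compensation formula gives
\[
H_n(y)=\E\Xi_\tau=\E\int_0^\tau e^{-rt}(\Phi-f)(Y_t)\,dt\le0 .
\]
Thus $[b,\infty)\subset\Gb_n$. The set $\Gb_n$ is closed, contains $\Gb_1$ and misses $\Gs_1$, so it has the stated form. The ordering follows from Lemma~\ref{nest}.
\end{proof}

\section{A Counterexample}

We show that the threshold property in Theorem~\ref{t1} does not extend to two long round trips. In particular, (\ref{MD}) cannot simply be dropped from Theorem~\ref{t3}.

\begin{thmm}\label{t4}
There is a model satisfying (\ref{A}), with $X^1$ constant and $\xi^2$ a compound Poisson process with three jump sizes, in which $y'\in\Gb_4$ and $y''\notin\Gb_4$ for some $y'<y''$. In this model $\Gb_4$ is disconnected. For two long round trips, and for four round trips in either direction starting flat, no rule whose first purchase is at $\inf\{t:Y_t\ge b\}$ is optimal from both $y'$ and $y''$.
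\end{thmm}

\begin{proof}
There are four steps. The first two concern an undiscounted problem with linear gains, and the last two transfer the conclusion to our model.

\medskip\noindent\textbf{Step 1: An auxiliary problem.}
For small $\eta\ge0$, let $S$ start at $0$ and jump by $-1$ at rate $7/4$ and by $1+\eta$ at rate $3/4$. A controller may pass through the modes $4,3,2,1,0$ in this order. Odd modes earn at rate $x+S_t$, and moving from mode $2$ to mode $1$ costs $C>0$. Let $F_k(x)$ be the optimal expected gain from mode $k$. Then $F_0=0$, and conditioning on the first jump gives
\begin{equation}\label{bell}
F_k(x)=\max\Big\{F_{k-1}(x)-C\1_{\{k=2\}},\ \tfrac25x\1_{\{k\text{ odd}\}}+\tfrac7{10}F_k(x-1)+\tfrac3{10}F_k(x+1+\eta)\Big\}.
\end{equation}
Since $\frac7{10}e^{-1/2}+\frac3{10}e^{1/2}<0.92$, the mean $\E e^{S_t/2}$ decays exponentially. Hence $0\le F_k(x)\le ce^{x/2}$, uniformly for small $\eta$. We will choose $\eta$, $C$ and $x'<x''$ so that $\Psi(x')>0>\Psi(x'')$, where
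\[
\Psi(x)=x-\tfrac74(F_4-F_3)(x-1)-\tfrac34(F_4-F_3)(x+1+\eta).
\]

Write $x=j+\frac12+z$ with $j\in\mathbb Z$, and let the jumps take $(j,z)$ to $(j-1,z)$ or $(j+1,z+\eta)$. Consider the policy that leaves mode $4$ when $j\ge0$, mode $2$ when $j\ge2$, and modes $3$ and $1$ when $j\le-2$. Let $P_k(j,z)$ be its values. The coordinate $j$ has drift $-1$, and it ever climbs one level with probability $\theta=3/7$. For $\eta=0$, suppressing $z$, we get
\begin{align*}
P_1(j)&=(j+2)^+\big(\tfrac j2+\tfrac34+z\big), & P_2(j)&=\theta^{(2-j)^+}\big(P_1(j\vee2)-C\big),\\
P_3(j)&=P_1(j)+P_2(j\wedge(-2)), & P_4(j)&=\theta^{j^-}P_3(j\vee0).
\end{align*}
The policy looks only at $j$, so each $P_k$ is affine in $(z,\eta,C)$. Its coefficients are $O((1+j^2)\theta^{j^-})$. Indeed, the coefficient of $\eta$ is the expected integral, over the time spent in odd modes, of the number of upward jumps so far. A descent of $i$ levels, or a climb of $i$ levels conditioned to occur, has duration and number of jumps with second moments $O(i^2)$. For $j<0$, nothing is earned outside an event of probability $O(\theta^{-j})$.

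Substitute $P$ for $F$ on the right side of (\ref{bell}). Let the \emph{margin} $d_k(j,z)$ be the term chosen by the policy minus the other term. At $z=\eta=0$ and $C=C_0:=623/432$, we have $P_2(-2)=3/16$, and the margins are as follows.
\[
\renewcommand{\arraystretch}{1.35}
\begin{array}{|c|c|c|c|c|c|c|c|}\hline
j&\le-3&-2&-1&0&1&2&\ge3\\\hline
d_1&\frac25|x|&\frac{21}{40}&\frac14&\frac32&\frac{15}4&7&>7\\\hline
d_2&>C_0&\frac{44}{27}&\frac{44}{27}&\frac{26}{27}&\frac2{27}&\frac{128}{135}&\frac25x\\\hline
d_3&\frac25|x|&\frac35&0&\frac23&\frac{14}9&\frac{44}{27}&\frac{44}{27}\\\hline
d_4&\frac23\theta^{-j}&\frac6{49}&\frac27&0&\frac35&1&\frac25x\\\hline
\end{array}
\]
The two ties correspond to
\[
\chi(z)=d_3(-1,z),\qquad\psi(z)=\tfrac52d_4(0,z)=\tfrac12+z-\tfrac74(P_4-P_3)(-1,z).
\]
With $v=\theta^4(7+4z-C)$ and some constants $c_1,c_2$, the formulas above give
\[
\chi=\tfrac14+z-\tfrac43v+c_1\eta,\qquad\psi=-\tfrac3{16}+\tfrac54z+v+c_2\eta .
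\]
Consequently
\begin{equation}\label{slope}
\partial_z\chi>0,\qquad\partial_z\psi>1,\qquad\tfrac74\,\partial_z\chi-\partial_z\psi=\tfrac{241}{4802}>\tfrac1{20}.
\end{equation}
The affine map $(z,C)\mapsto(\chi,\psi)$ is invertible. For $\eta>0$ we can therefore choose $z_0=O(\eta)$ and $C=C_0+O(\eta)$ with $\chi(z_0)=0$ and $\psi(z_0)=-\eta/100$. Both functions are then positive for $z\ge z_0+\eta/2$.

\medskip\noindent\textbf{Step 2: The sign of $\Psi$.}
Let $z\in\{z_0-\eta/2,\,z_0\}$. Consider the states reachable from $(-1,z)$ or $(1,z+\eta)$ in at most $n_\eta=\lfloor\eta^{-1/4}\rfloor$ jumps. Their first coordinate is $O(\eta^{-1/4})$ and their second is $O(\eta^{3/4})$. So the margins differ from the table by $O(\eta^{1/4})$, and by $O(\eta^{1/4}\theta^{-j})$ in the case of $d_4$ with $j<0$. Each of these states either has second coordinate at least $z_0+\eta/2$, or is $(j,z)$ with $j\le-1$. For small $\eta$, all margins there are thus nonnegative, except possibly $d_3(-1,z)$.

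Increase $P_3(-1,z)$ by $\chi(z)^-=O(\eta)$. The margin $d_4(-1,z)$ stays positive, and none of the states under consideration jumps to $(-1,z)$. So the modified array $\widetilde P$ solves (\ref{bell}) at all of them. By induction on $k$ in (\ref{bell}), the error $\max_k|F_k-\widetilde P_k|$ at such a state is at most its mean after one jump. The error is $O(e^{j/2})$, because $\theta<e^{-1/2}$. Iterating $n_\eta$ times bounds it at the two initial states by $O(0.92^{n_\eta})=o(\eta)$. Since $P_4=P_3$ at $j=1$, we conclude that
\[
\Psi(\tfrac12+z)=\psi(z)+\tfrac74\chi(z)^-+o(\eta).
\]
Put $x''=\frac12+z_0$ and $x'=x''-\eta/2$. By (\ref{slope}),
\[
\Psi(x'')=-\frac\eta{100}+o(\eta),\qquad\Psi(x')\ge\frac\eta{40}-\frac\eta{100}+o(\eta).
\]
Fix $\eta>0$ so small that $\Psi(x')>0>\Psi(x'')$.

\medskip\noindent\textbf{Step 3: The market model.}
Let $X^1\equiv1$ and $\rho=r=\varepsilon$. Define $\ell$ by $\E e^{\varepsilon S_t-\varepsilon t}=e^{-\ell t}$, and put $\gamma=C\varepsilon\ell^2$. For small $\varepsilon>0$ we have $0<\gamma<\ell=O(\varepsilon)$. Take $L=\varepsilon S+R\Pi$, where $R>0$ and $\Pi$ is an independent Poisson process of rate $\gamma e^{-R}$. Then $\rho-\mu_2=\ell-\gamma(1-e^{-R})>0$, so (\ref{A}) holds for $0<K<1$. Set
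\[
y=\frac\varepsilon\ell\,e^{\varepsilon x},\qquad\Delta(y)=f(y)-\int H_4(ye^z)\,\nu(dz).
\]
We claim that, for each $x$,
\begin{equation}\label{lim}
\lim_{\varepsilon\to0}\ \lim_{R\to\infty}\ \lim_{K\to0}\ \varepsilon^{-2}\Delta(y)=\Psi(x).
\end{equation}

Replacing $K$ by $0$ changes $A_n$ and $B_n$ by at most $nK(1+y)$, so take $K=0$. As $e^{-rt}Y_t$ is a nonnegative supermartingale, we then have $|A_n(y)-y|\le n$ and $0\le B_n\le n$ for $n\ge1$. Let the mode $k_t$ be the number of trades left, and let $Z_t=e^{\varepsilon(x+S_t)}$. Before the first jump of $\Pi$ we have $Y_t=\varepsilon Z_t/\ell$. Apply dynamic programming at that jump and integrate over its time. This adds $\gamma e^{-R}$ to the discount rate and produces an income at rate
\[
\gamma Y_t\1_{\{k_t\in\{2,4\}\}}+O(e^{-R}).
\]
As $R\to\infty$, the rewards converge uniformly over strategies, by dominated convergence.

In the limit, Dynkin's formula turns the trading payments into an income at rate $\ell Y_t-\varepsilon$ in odd modes. Write $\1_{\{k_t\in\{2,4\}\}}=1-\1_{\{k_t=3\}}-\1_{\{t\ge\tau\}}$, where $\tau$ is the time of leaving mode $2$. The limits of $A_4(y)$ and $(B_3+\gb)(y)$ are then $\gamma y/\ell+\varepsilon^2F^\varepsilon_k(x)$ with $k=4$ and $k=3$ respectively, where
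\[
F^\varepsilon_k(x)=\sup\E\Big[\int_0^\infty e^{-\varepsilon t}\Big(\frac{Z_t-1}\varepsilon\1_{\{k_t\text{ odd}\}}-C\ell Z_t\1_{\{k_t=3\}}\Big)dt-Ce^{-\varepsilon\tau}Z_\tau\Big]
\]
and the supremum is over strategies starting in mode $k$.

For $\varepsilon\le1/2$, the running gain here and in Step 1 is at most $2e^{(x+S_t)/2}$. So closing any open position at a time $t_0$, and trading no further, loses an amount that tends to $0$ as $t_0\to\infty$, uniformly in $\varepsilon$. On $[0,t_0]$ the rewards converge to those of Step 1 as $\varepsilon\to0$, uniformly over strategies. Hence $F^\varepsilon_k\to F_k$. The jump of size $R$ contributes at most $\gamma e^{-R}\Bb$ to the integral in $\Delta$. Finally, $f(y)$ tends to $(\ell-\gamma)y-\varepsilon=\varepsilon^2(x+o(1))$. This proves (\ref{lim}).

\medskip\noindent\textbf{Step 4: Conclusion.}
By (\ref{lim}), we can fix $\varepsilon$, $R$ and $K>0$ so that $\Delta(y')>0>\Delta(y'')$, where $y'<y''$ correspond to $x'<x''$. Lemma~\ref{nec} gives $y''\notin\Gb_4$, so buying at once is not optimal there. Let $\Lambda=r+\nu(\mathbb R)$. We have $\int B_3(ye^z)\nu(dz)\le\Lambda B_3(y)$ and $\int\gb(ye^z)\nu(dz)=\Lambda\gb(y)-f(y)$. A rule that starts at $y'$ and waits until the first jump therefore earns at most
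\[
\Lambda^{-1}\int A_4(y'e^z)\,\nu(dz)\le(B_3+\gb)(y')-\Lambda^{-1}\Delta(y')<A_4(y').
\]
By Lemma~\ref{dp}, $y'\in\Gb_4$. Since $\Gb_4\supset[b_1,\infty)$, this set is disconnected. A threshold $b\le y'$ fails at $y''$, and a threshold $b>y'$ fails at $y'$. The same applies to $w_0^4$, because by Theorem~\ref{t2} the first sequence in (\ref{chains}) must attain $A_4$ for any optimal rule.
\end{proof}

\section{A Numerical Example}

Suppose that $L$ is a Brownian motion with drift and positive variance. Let $\delta_1>1$ and $\delta_2<0$ solve $\E e^{\delta L_1}=e^r$. Then $M$ is exponential with rate $\delta_1$, and $\omega$ is the mass $1/\delta_1$ at the origin. So $h=G-yG'/\delta_1$, and $h(b_2)=0$ is the smooth-fit equation for $k_2$ in \cite{CTZ}.

By Theorem~\ref{t3}, $A_n=a_ny^{\delta_1}$ on $(0,b_n]$ and $B_n=c_ny^{\delta_2}$ on $[s_n,\infty)$. With $a_0=c_0=0$,
\[
a_n=b_n^{-\delta_1}\big(c_{n-1}b_n^{\delta_2}+\gb(b_n)\big),\qquad c_n=s_n^{-\delta_2}\big(a_{n-1}s_n^{\delta_1}+\gs(s_n)\big).
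\]
The optimal thresholds are local maximizers of these expressions. Differentiating, and using the convexity of the left sides below, shows that $b_n$ is the largest root of the first equation and $s_n$ is the smallest positive root of the second:
\begin{align*}
c_{n-1}(\delta_1-\delta_2)y^{\delta_2}+\Bs(\delta_1-1)y-\Bb\delta_1&=0,\\
a_{n-1}(\delta_1-\delta_2)y^{\delta_1}-\Bb(1-\delta_2)y-\Bs\delta_2&=0 .
\end{align*}

The Walmart--Target calibration of \cite{CTZ}, with $K=0.001$ and $\rho=0.5$, has $\delta_1\approx4.134$ and $\delta_2\approx-5.992$. The recursion gives the following rounded values.
\[
\begin{array}{|c|c|c|c|}\hline
n&1&2&3\\\hline
s_n&0.855&1.003&1.019\\\hline
b_n&1.322&1.281&1.229\\\hline
\end{array}
\]
Here $s_1$, $b_1$ and $b_2$ are the thresholds $k_1^*$, $k_2^*$ and $k_2$ of \cite{CTZ}. A trader who may go long or short and has $n$ round trips left uses the pair $(s_n,b_n)$, so the waiting region widens as the trips are used up.

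\begin{thebibliography}{99}

\bibitem{BL} S. Boyarchenko and S. Levendorski\u{\i}, Optimal stopping in L\'evy models, for non-monotone discontinuous payoffs, MPRA Paper 27999 (2010).

\bibitem{CST} S. Christensen, P. Salminen and B. Q. Ta, Optimal stopping of strong Markov processes, \emph{Stochastic Process. Appl.} 123 (2013), 1138--1159.

\bibitem{CTZ} E. Crawford Das, J. Tie and Q. Zhang, Optimal strategies for round-trip pairs trading under geometric Brownian motions, arXiv:2310.15803.

\bibitem{Gatev} E. Gatev, W. N. Goetzmann and K. G. Rouwenhorst, Pairs trading: performance of a relative-value arbitrage rule, \emph{Rev. Financ. Stud.} 19 (2006), 797--827.

\bibitem{HJ} G. Ha and J. Jeon, Corners of free boundaries in pairs trading with asymmetric fees, arXiv:2612.10380.

\bibitem{Kyp} A. E. Kyprianou, \emph{Fluctuations of L\'evy Processes with Applications}, 2nd ed., Springer, 2014.

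\bibitem{LLW} S. Larsson, C. Lindberg and M. Warfheimer, Optimal closing of a pair trade with a model containing jumps, arXiv:1004.2947.

\bibitem{LY} Y.-S. Lin and Y.-C. Yao, One-sided solutions for optimal stopping problems with logconcave reward functions, \emph{Adv. in Appl. Probab.} 51 (2019).

\bibitem{LZ} M. Long and H. Zhang, On the optimality of threshold type strategies in single and recursive optimal stopping under L\'evy models, arXiv:1707.07797.

\bibitem{Mor} E. Mordecki, Optimal stopping and perpetual options for L\'evy processes, \emph{Finance Stoch.} 6 (2002), 473--493.

\bibitem{NP} M.-M. Ngo and H. Pham, Optimal switching for pairs trading rule: a viscosity solutions approach, arXiv:1412.7649.

\bibitem{PS} G. Peskir and A. Shiryaev, \emph{Optimal Stopping and Free-Boundary Problems}, Birkh\"auser, 2006.

\bibitem{Song} N. Song, \emph{Optimal Trading Rules under Mean Reversion and GBM with Regime Switching}, Ph.D. dissertation, University of Georgia.

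\bibitem{Sur} B. A. Surya, An approach for solving perpetual optimal stopping problems driven by L\'evy processes, \emph{Stochastics} 79 (2007), 337--361.

\bibitem{TZZ} J. Tie, H. Zhang and Q. Zhang, An optimal strategy for pairs trading under geometric Brownian motions, \emph{J. Optim. Theory Appl.} 179 (2018), 654--675.

\bibitem{WLK} M. Woodroofe, H. R. Lerche and R. Keener, A generalized parking problem, in \emph{Statistical Decision Theory and Related Topics V}, Springer, 1994.

\end{thebibliography}

\end{document}
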